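# A Short Proof of the Linear-Budget Guarantee for the Fixed-Budget Knockout-Tournament Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In large-scale ranking and selection, one wants the probability of correct selection (PCS) to stay away from zero when the sampling budget grows only linearly in the number of alternatives. Hong, Jiang and Zhong (2022) prove that their fixed-budget knockout-tournament ($\mathcal{FBKT}$) procedure has this property when the observations are normal, the variances of pairwise differences are bounded, and the best mean exceeds the others by a fixed gap. Their bound is $\mathrm{PCS}\ge\exp(-\pi^2\lambda/3)$, where $\lambda$ is inversely proportional to the budget per alternative. In this paper, we give a shorter proof under the same assumptions and obtain the stronger bound $\mathrm{PCS}\ge 2^{-\lambda}$. We bound the error probabilities of all rounds by tail probabilities of a single squared normal variable, so that their sum is controlled by a variance. No normal tail estimate or series expansion of the logarithm is needed. In the normal model, the same argument also covers good selection and the parallel version of the procedure.

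## 1. Introduction

Ranking and selection (R&S) asks which of $k$ simulated alternatives has the largest mean. The problem goes back to Bechhofer (1954). In its fixed-budget formulation, a procedure may take $N$ observations in total and is judged by its *probability of correct selection* (PCS). When $k$ is large, a basic question is how fast $N$ must grow to prevent the PCS from vanishing. Hong et al. (2022) call this rate the *rate for maintaining correct selection* (RMCS). They show that, under regularity conditions, static allocations need a budget of order $k\log k$. They then introduce the fixed-budget knockout-tournament ($\mathcal{FBKT}$) procedure. Their main result, Theorem 2 of their paper, gives it a positive PCS bound that is uniform in $k$ under a linear budget.

Elimination in rounds has a longer history. Feige et al. (1994) use tournaments to find a maximum from noisy comparisons, and Even-Dar et al. (2002) use repeated halving to find a near-best arm of a bandit. Falahatgar et al. (2017) and Zhong and Hong (2022) develop knockout procedures with a prescribed error probability. In such fixed-precision settings, the sample sizes can be chosen so that the errors of the rounds have a small sum, and the Bonferroni inequality finishes the proof. This does not prove the theorem of Hong et al. (2022). There the budget is unrelated to the gap and the variances, so the sum may be far larger than one.

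Later work on linear budgets concerns other procedures. Li et al. (2023, 2025) analyze greedy and upper-confidence-bound procedures for independent alternatives through boundary-crossing times. Huang et al. (2026) analyze a sample-reusing variant of $\mathcal{FBKT}$ by aggregating errors over all potential opponents, under a budget condition that depends on the gap and the variance bound. The only proof we know of the original theorem in its full range is the original one. It bounds the PCS by a product over rounds and applies a Chernoff bound to each factor. It then takes logarithms, expands each in a Taylor series, interchanges two infinite sums, sums and estimates the inner series, and invokes $\sum_{j\ge1}j^{-2}=\pi^2/6$.

In this paper, we replace this chain of estimates with one observation. For a standard normal variable $Z$ and a suitable $\lambda>0$, the best alternative loses in round $r$ with conditional probability at most $p_r=\frac12\mathbb P(\lambda Z^2\ge r)$. Hence $p_r\le1/2$ and $\sum_r p_r\le\lambda/2$, and these two facts force $\prod_r(1-p_r)\ge2^{-\lambda}$. This proves the theorem under its original assumptions and divides its exponent by $\pi^2/(3\log2)\approx4.7$.

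The procedure, the estimate of its sample sizes, and the conditioning on successive rounds are due to Hong et al. (2022). The tail-sum formula and the convexity inequality used below are textbook facts. Our contribution is to notice that they can replace both lemmas on which the original proof rests. All proofs are self-contained. The numbers of results and equations in Hong et al. (2022) refer to the September 2021 preprint.

Section 2 sets up the problem and recalls the limitation of static allocations. Section 3 describes the procedure and contains the entire proof of the main theorem. Section 4 treats the parallel procedure, and Section 5 concludes. The secondary results are proved in the appendices.

## 2. Problem Formulation and Static Allocations

In this section, we first state the model. We then record why a guarantee under a linear budget is of interest.

### 2.1. Problem Formulation

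There are $k\ge2$ alternatives with unknown means $\mu_1\le\cdots\le\mu_k$. The vectors of observations $(X_{1,\ell},\ldots,X_{k,\ell})$, $\ell=1,2,\ldots$, are independent and identically distributed normal vectors. Their coordinates may be correlated, so common random numbers are allowed. We write $\sigma_{ij}^2=\mathrm{Var}(X_{i,\ell}-X_{j,\ell})$. The analysis of the tournament uses normality only for these pairwise differences, as does Equation (10) of Hong et al. (2022).

The PCS is the probability of selecting alternative $k$. Given $\delta>0$, the *probability of good selection* (PGS) is the probability of selecting an alternative with mean at least $\mu_k-\delta$. Throughout, $Z$ is a standard normal variable, $\Phi$ is its distribution function, and $\log$ is the natural logarithm.

### 2.2. Static Allocations

A static allocation fixes in advance a sample size of at least one for each alternative, with total $N$, and selects the largest sample mean. The following proposition is Theorem 1 of Hong et al. (2022). We make explicit the bound on the variance of the best alternative, which their proof treats as a constant. The proposition is not used later. Appendix A.1 gives a condensed form of their argument.

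**Proposition 1.** *Suppose that the alternatives are independent and that, uniformly in $k$, their variances are at least $\underline\sigma^2>0$, the variance of alternative $k$ is at most $\bar\sigma^2$, and $\mu_k-\mu_1\le\Delta$. If $N/(k\log k)\to0$, then the PCS of any sequence of static allocations tends to zero as $k\to\infty$.*

## 3. The Fixed-Budget Knockout-Tournament Procedure

In this section, we recall the procedure, prove the main theorem, and extend the argument to good selection.

### 3.1. The Procedure

Fix an integer $\phi\ge2$ and let $q=(\phi-1)/\phi$, so that $1/2\le q<1$. The budget of round $r$ is

$$
N_r=\left\lfloor\frac{r}{\phi(\phi-1)}\left(\frac{\phi-1}{\phi}\right)^rN\right\rfloor=\left\lfloor\frac{rq^{r-1}N}{\phi^2}\right\rfloor. \tag{1}
$$

**Procedure $\mathcal{FBKT}$** (Hong et al. 2022)

**Step 1. (Initialization):** *Start in round $r=1$ with the set of survivors $\mathcal I_1=\{1,\ldots,k\}$.*

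**Step 2. (Pairing and Screening):** *Split $\mathcal I_r$ into pairs at random, giving one alternative a bye if $|\mathcal I_r|$ is odd. Each paired alternative receives $n_r=\lfloor N_r/|\mathcal I_r|\rfloor$ new observations, independent of all earlier rounds. In each pair, the alternative with the larger average of these observations wins, with ties broken arbitrarily. The winners and the recipient of the bye form $\mathcal I_{r+1}$.*

**Step 3. (Stopping Rule):** *If one alternative remains, select it. Otherwise, increase $r$ by one and repeat Step 2.*

Our proofs allow any rule that fixes the pairs and the bye before the observations of the round are drawn. They therefore also cover the seeded procedure $\mathcal{FBKT}^{\mathcal S}$ of Hong et al. (2022), which spends $N_0$ extra observations at the start to guide the pairing.

### 3.2. Analysis on the PCS

We use the two assumptions of the original theorem, writing $\sigma$ for its $\sigma_{upper}$.

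**Assumption 1.** *For some $\delta>0$, we have $\mu_k-\mu_i\ge\delta$ for all $i<k$.*

**Assumption 2.** *For some $\sigma>0$, we have $\sigma_{ij}\le\sigma$ for all $i\ne j$.*

The following lemma uses only the symmetry of $Z$ and the fact that $\mathbb E[Z^2]=1$.

**Lemma 1.** *For every $\lambda>0$, we have $\prod_{r\ge1}\Phi\big(\sqrt{r/\lambda}\big)\ge2^{-\lambda}$.*

*Proof.* Let $p_r=1-\Phi\big(\sqrt{r/\lambda}\big)=\frac12\mathbb P(\lambda Z^2\ge r)$. Then $p_r\le1/2$ and

$$
2\sum_{r\ge1}p_r=\mathbb E\lfloor\lambda Z^2\rfloor\le\lambda. \tag{2}
$$

The convex function $4^{-p}$ equals $1-p$ at $p=0$ and $p=1/2$, so $1-p\ge4^{-p}$ between these points. Thus $\prod_r(1-p_r)\ge4^{-\sum_rp_r}\ge2^{-\lambda}$. $\square$

With Lemma 1, we prove the main theorem. The rightmost expression in its conclusion is the bound in Theorem 2 of Hong et al. (2022).

**Theorem 1.** *In the normal model of Section 2.1, suppose that Assumptions 1 and 2 hold. Let $\phi\ge2$, $\eta\ge2\phi^2$ and $N\ge\eta k$, and put*

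$$
\lambda=\frac{4\phi^2\sigma^2}{\eta\delta^2}. \tag{3}
$$

*Then, for every $k\ge2$, the $\mathcal{FBKT}$ procedure with allocation (1) satisfies*

$$
\mathrm{PCS}\ \ge\ 2^{-\lambda}\ \ge\ \exp\left(-\frac{4\phi^2\pi^2\sigma^2}{3\eta\delta^2}\right).
$$

*Moreover, for any budget $N>0$, it uses fewer than $N$ observations.*

*Proof.* There are finitely many rounds and $\sum_{r\ge1}rq^{r-1}=(1-q)^{-2}=\phi^2$, so their budgets add up to less than $N$.

Round $r$ is played only if $k/2^{r-1}>1$, and then $|\mathcal I_r|=\lceil k/2^{r-1}\rceil\le2k/2^{r-1}$. Hence

$$
n_r=\left\lfloor\frac{rq^{r-1}N}{\phi^2|\mathcal I_r|}\right\rfloor\ge\left\lfloor\frac{r(2q)^{r-1}\eta}{2\phi^2}\right\rfloor\ge\frac{r(2q)^{r-1}\eta}{4\phi^2}, \tag{4}
$$

where the equality holds because $|\mathcal I_r|$ is an integer, and the last inequality holds because $\lfloor x\rfloor\ge x/2$ for $x\ge1$. Since $2q\ge1$, it follows that $n_r\delta^2/\sigma^2\ge r/\lambda$.

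Condition on the history up to and including the pairing of round $r$, and suppose that alternative $k$ is still present. Unless it has a bye, it meets some alternative $j$, and its lead in sample mean is distributed as $\mu_k-\mu_j-\sigma_{kj}Z/\sqrt{n_r}$. This is positive whenever $Z<\sqrt{n_r}\,\delta/\sigma$. So alternative $k$ survives the round with conditional probability at least $\Phi\big(\sqrt{r/\lambda}\big)$. Multiplying over the rounds and applying Lemma 1 gives $\mathrm{PCS}\ge2^{-\lambda}$. Finally, $\log2<\pi^2/3$. $\square$

Theorem 1 shows that a linear budget keeps the PCS away from zero, however large $\lambda$ is. For example, the experiment in Section 5.1 of Hong et al. (2022) has $\phi=3$, $\sigma^2=2$, $\delta=0.1$ and $\eta=1500$, so $\lambda=4.8$. The guarantee rises from about $1.4\times10^{-7}$ to about $0.036$. It remains conservative, since the PCS they observe exceeds $0.7$.

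**Remark 1.** For $\phi=2$, the exponent has the correct order as $\lambda\to\infty$. Take independent alternatives with variance $\sigma^2/2$ and $\mu_k-\mu_i=\delta$ for all $i<k$. Let $k=2^R$ and $N=\eta k$, where $\eta\ge8$ is a multiple of four. Then $n_r=r\eta/4$ and $\mathrm{PCS}=\prod_{r=1}^R\Phi\big(\sqrt{4r/\lambda}\big)$. The identity in (2) and the inequality $1-p\le e^{-p}$ give

$$
\lim_{R\to\infty}\mathrm{PCS}\le\exp\left(-\tfrac12\,\mathbb E\lfloor\lambda Z^2/4\rfloor\right)\le\exp\left(\tfrac12-\tfrac\lambda8\right).
$$

### 3.3. Analysis on the PGS

Without Assumption 1, one can allow the largest surviving mean to fall slightly in each round. This device appears in Even-Dar et al. (2002), and we use the tolerances chosen by Hong et al. (2022). For $\phi\ge3$ and $\lambda$ as in (3), let

$$
\theta=(2q)^{-1/2}<1,\qquad\lambda'=\frac{\lambda}{(1-\theta)^2}.
$$

**Proposition 2.** *In the normal model, suppose that Assumption 2 holds. Let $\phi\ge3$, $\eta\ge2\phi^2$ and $N\ge\eta k$. Then, for every $\delta>0$ and $k\ge2$, the $\mathcal{FBKT}$ procedure with allocation (1) satisfies $\mathrm{PGS}\ge2^{-\lambda'}$.*

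The proof is in Appendix A.2. Because $\big(\sqrt{2\phi(\phi-1)}-\phi\big)^2=2\phi(\phi-1)(1-\theta)^2$, the bound in Proposition 1 of Hong et al. (2022) equals $\exp(-\pi^2\lambda'/3)$. The exponent therefore improves by the same factor as in Theorem 1.

## 4. The Procedure in Parallel Computing Environments

In this section, we apply Lemma 1 to the parallel procedure $\mathcal{FBKT}^{\mathcal S+}$ of Hong et al. (2022). Suppose that there are $m<k$ processors, and let $L=\log_2(k/m)$ and $R=\lceil L\rceil$.

The alternatives are divided as evenly as possible among the processors. Each processor runs the seeded tournament on its group, with $N/m$ in place of $N$ in (1), and finishes within $R$ rounds. In a final round, numbered $R+1$, each of the $m$ local winners receives

$$
n_{R+1}=\left\lfloor\frac{(R+1)q^RN}{\phi m}\right\rfloor
$$

new observations. The alternative with the largest average in this round is selected. We write $x_+=\max\{x,0\}$ and

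$$
h=\frac{(L+1)\eta\delta^2}{8\phi\sigma^2}.
$$

**Theorem 2.** *In the normal model, suppose that Assumption 2 holds. Let $\phi\ge2$, $\eta\ge2\phi^2$, $N\ge\eta k$ and $k>m$. The $\mathcal{FBKT}^{\mathcal S+}$ procedure uses fewer than $N_0+N$ observations. Furthermore,*

(1) *if Assumption 1 holds, then $\mathrm{PCS}\ge2^{-\lambda}\big(1-(m-1)e^{-h(2q)^{L+1}}\big)_+$;*

(2) *if $\phi\ge3$, then for every $\delta>0$, $\mathrm{PGS}\ge2^{-\lambda'}\big(1-(m-1)e^{-h(1-\theta)^2}\big)_+$.*

The proof is in Appendix B. Part (1) strengthens part (1) of Theorem 3 of Hong et al. (2022). Part (2) strengthens their part (2) after a sign correction. The preprint prints the constant $3\phi-2+2\sqrt{2\phi(\phi-1)}$, whereas expanding the square in its Equation (34) gives

$$
3\phi-2-2\sqrt{2\phi(\phi-1)}=2(\phi-1)(1-\theta)^2.
$$

Our statement corresponds to the latter constant.

## 5. Concluding Remarks

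In this paper, we give a short proof of the linear-budget guarantee for the $\mathcal{FBKT}$ procedure, under its original assumptions and with a smaller exponent. Because the sample size in round $r$ grows at least linearly in $r$, the error probabilities are dominated by the terms of the tail-sum formula for a second moment. Because the best alternative is never the underdog in a match, a bound on their sum gives a positive probability of winning the tournament. The same two facts underlie the bounds for good selection and for the parallel procedure.

## References

Bechhofer RE (1954) A single-sample multiple decision procedure for ranking means of normal populations with known variances. *The Annals of Mathematical Statistics* 25(1):16–39.

Even-Dar E, Mannor S, Mansour Y (2002) PAC bounds for multi-armed bandit and Markov decision processes. *Proceedings of the 15th Conference on Computational Learning Theory*, 255–270 (Springer).

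Falahatgar M, Orlitsky A, Pichapati V, Suresh AT (2017) Maximum selection and ranking under noisy comparisons. arXiv:1705.05366.

Feige U, Raghavan P, Peleg D, Upfal E (1994) Computing with noisy information. *SIAM Journal on Computing* 23(5):1001–1018.

Hong LJ, Jiang G, Zhong Y (2022) Solving large-scale fixed-budget ranking and selection problems. *INFORMS Journal on Computing*, doi:10.1287/ijoc.2022.1221. Preprint, September 2021.

Huang S, Zhong Y, Jiang G (2026) Reusing samples for the knockout-tournament-type ranking and selection procedures. arXiv:2612.38991.

Li Z, Fan W, Hong LJ (2023) The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. arXiv:2303.02951.

Li Z, Fan W, Hong LJ (2025) UCB for large-scale pure exploration: Beyond sub-Gaussianity. arXiv:2511.22273.

Zhong Y, Hong LJ (2022) Knockout-tournament procedures for large-scale ranking and selection in parallel computing environments. *Operations Research* 70(1):432–453.

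## Appendix A: Proof of Propositions

### A.1. Proof of Proposition 1

Fix $t>0$ and let $x=\sqrt{2N/k}\,(t+\Delta)/\underline\sigma$, so that $x^2=o(\log k)$. At least $k/2-1$ of the alternatives other than $k$ receive at most $2N/k$ observations. Each of them has a sample mean above $\mu_k+t$ with probability at least

$$
\mathbb P(Z>x)\ge\mathbb P(x<Z<x+1)\ge(2\pi)^{-1/2}e^{-(x+1)^2/2}\ge k^{-1/2}
$$

for all large $k$. By Chebyshev's inequality, the sample mean of alternative $k$ exceeds $\mu_k+t$ with probability at most $\bar\sigma^2/t^2$. By independence, for all large $k$,

$$
\mathrm{PCS}\le\bar\sigma^2/t^2+\big(1-k^{-1/2}\big)^{k/2-1}.
$$

Let $k\to\infty$ and then $t\to\infty$. $\square$

### A.2. Proof of Proposition 2

Let $\delta_r=(1-\theta)\theta^{r-1}\delta$, so that $\sum_{r\ge1}\delta_r=\delta$. Equation (4) does not use Assumption 1. Since $2q\theta^2=1$, it gives $n_r\delta_r^2/\sigma^2\ge r/\lambda'$.

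Call the alternative with the largest mean in $\mathcal I_r$ the *leader* of round $r$, breaking ties by index. Call the round *good* if the largest surviving mean falls by at most $\delta_r$ during it. Condition on the history up to and including the pairing. The round is certainly good if the leader does not play, or if its opponent has a mean within $\delta_r$ of its own. Otherwise, the round is good if the leader wins. As in the proof of Theorem 1, this has probability at least

$$
\Phi\big(\sqrt{n_r}\,\delta_r/\sigma\big)\ge\Phi\big(\sqrt{r/\lambda'}\big).
$$

By Lemma 1, all rounds are good with probability at least $2^{-\lambda'}$. On that event, the selected mean is at least $\mu_k-\delta$. $\square$

## Appendix B: Proof of Theorem 2

Since $\sum_{r>R}rq^{r-1}/\phi^2>(R+1)q^R/\phi$, the final round costs each processor less than the share of its budget reserved for rounds $r>R$. Each processor thus uses fewer than $N/m$ observations after seeding, which proves the claim about the budget.

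In round $r\le R$, a processor holds at most $\lceil k/(m2^{r-1})\rceil\le2k/(m2^{r-1})$ survivors. Hence the lower bound in (4) holds for every match. By the proof of Theorem 1, in part (1) alternative $k$ reaches the final round with probability at least $2^{-\lambda}$. In part (2), we apply Appendix A.2 with the leader taken over all processors. With probability at least $2^{-\lambda'}$, the best finalist then has mean at least $\mu_k-\sum_{r\le R}\delta_r$.

For the final round, $L\le R\le L+1$ and $N/m\ge\eta2^L$ give

$$
n_{R+1}\ge\left\lfloor\frac{(L+1)(2q)^{L+1}\eta}{2\phi}\right\rfloor\ge\frac{(L+1)(2q)^{L+1}\eta}{4\phi}=\frac{2\sigma^2}{\delta^2}\,h(2q)^{L+1}.
$$

For $x\ge0$, we have $\mathbb P(Z\ge x)\le\mathbb E\big[e^{x(Z-x)}\big]=e^{-x^2/2}$. Condition on the first $R$ rounds and fix $d>0$. The probability that the best finalist is tied or beaten by some finalist whose mean is lower by at least $d$ is at most

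$$
(m-1)\,\mathbb P\big(Z\ge\sqrt{n_{R+1}}\,d/\sigma\big)\le(m-1)\exp\big(-h(2q)^{L+1}d^2/\delta^2\big).
$$

Taking $d=\delta$ proves part (1). Taking $d=\delta_{R+1}\ge(1-\theta)\theta^{L+1}\delta$ and using $2q\theta^2=1$ proves part (2). $\square$
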